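# Limits of incremental passivation for systems with a state dependent input matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kosaraju, Chinde, Pasumarthy, Kelkar and Singh passivate the variational dynamics of a contracting system whose input matrix has constant range. In this paper we determine how far this assumption can be relaxed when the passivity has to be delivered by an actual controller. We show that a plant with non-involutive input vector fields cannot be made incrementally passive, with storage positive definite in the plant state, by any regular causal controller. Here the output is any smooth function of the state, and regular means that polygonal output paths can still be followed locally. The controller may have arbitrary memory and need not be continuous. The obstruction comes from a bound on the supply that a normalized causal passive map can charge per unit of enclosed area, whose exact order is $1/\ln N$ for paths with $N$ segments. Regularity cannot be dropped: we construct an irregular controller that makes a unicycle with contracting drift incrementally passive for all inputs of locally bounded variation.

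## 1 Introduction

Incremental passivity compares two arbitrary trajectories of a system and is used in regulation and synchronization [2]. It is usually checked through its pointwise counterpart, differential passivity, which requires the input vector fields to be both Killing fields and gradients for the storage metric [3, 4]. With a constant metric this forces a constant input matrix [5], so a state dependent input matrix calls for feedback.

In [1], the authors start from Krasovskii's Lyapunov function and cancel the derivative of the input matrix $g$ by dynamic feedback. Their key assumption, called A2, is $g^\perp\,\partial g/\partial x=0$. The same formula passivates the prolonged system, and they leave the connection between dynamic feedback passivation and variational passivity for future work. However, a formula for $\delta u$ need not be the differential of any control law.

The later results closest to ours concern open loop systems or smooth controllers. In [5] there is a Krasovskii passive system that is not differentially passive in open loop. In [6], a non-integrable variational feedback is integrated along a path to a known reference trajectory. That paper also shows that the Killing condition is necessary for contraction under a smooth law $u=k(x,t)+v$. These results do not say whether memory, hysteresis or infinitely many controller states can produce incremental passivity where smooth feedback fails.

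*Contribution:* We answer this question as follows.

- If a regular causal controller achieves incremental passivity from every initial state, then the input distribution is involutive (Theorem 2.7). The output is any smooth function of the state. The storage needs only a positive definite lower bound in the plant state.
- Every causal passive map with normalized ramp supply admits a path with $N$ segments whose supply is less than $480/\ln N$ times its area. This order is optimal (Theorem 2.6).
- An irregular controller achieves incremental passivity for a non-involutive plant, for inputs of locally bounded variation (Theorem 3.1).
- Under the other two assumptions of [1], variational passivation extends strictly beyond A2. Within this larger class, regular incremental passivation is possible exactly when A2 holds (Theorem 4.2).

The negative results adapt an idea of Lyons [7], that two suitably coupled Brownian motions enclose infinite area. The new step is a bound on the supply along such paths that uses only causality and passivity.

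Section 2 proves the negative results, Section 3 treats the example, and Section 4 returns to the setting of [1]. Section 5 concludes.

*Notation:* Subscripts $x$ denote Jacobians, $g_i$ is the $i$th column of $g$, and $g^\perp$ is a full rank left annihilator of $g$. The symbol $\Delta$ denotes the difference between two trajectories. A *path* is a continuous function $\gamma$ on an interval $[0,t]$, with $\gamma(0)=0$ and finitely many linear pieces. Its *segments* are the nonconstant pieces. A planar path has signed area $A(\gamma)=\frac12\int(\gamma_1d\gamma_2-\gamma_2d\gamma_1)$.

## 2 Input-output formulation

### 2.1 Motivation

Consider the plant
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\tag{1}$$
where $x\in\mathbb R^n$, $u,y\in\mathbb R^m$, the data are smooth, and $g$ has full column rank. A *controller* is any causal rule that takes an initial state and a new input $v$, and returns a solution of (1) with locally integrable $u$. The admissible inputs $v$ form some class of locally integrable functions.

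**Definition 2.1.** The closed loop is *incrementally passive from* $x_0$ if there are $T>0$ and a nondecreasing $\kappa\ge0$, positive on $(0,\infty)$, such that any two trajectories from $x_0$ satisfy
$$\kappa(|\Delta x(t)|)\le\int_0^t\Delta v^\top\Delta y,\qquad t\le T.\tag{2}$$

Any incremental storage function that vanishes on equal closed loop states and dominates $\kappa(|\Delta x|)$ gives (2). So does the useless controller $u=0$, and therefore some nondegeneracy is required.

**Definition 2.2.** A controller is *regular at* $x_0$ if there are a ball $\mathcal N$ around $x_0$, a time $T>0$, and a causal map $\mathcal V$ from paths to admissible inputs with the following property. The input $v=\mathcal V\gamma$ produces $y=h(x_0)+\gamma$ until time $T$, or until $x$ reaches $\partial\mathcal N$.

For instance, suppose $h_xg$ is invertible at $x_0$. Let $u=a+bv$, where $a,b$ are arbitrary causal functionals of $x$, and $a$, $b$, $b^{-1}$ are locally bounded in time. This controller is regular, with $v=b^{-1}\big((h_xg)^{-1}(\dot\gamma-h_xf)-a\big)$.

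To see why brackets matter, apply the feedback that gives $\dot y=v$ and drive $y$ quickly around a small loop. Relative to $v=0$ the supply is $\frac12|\Delta y|^2=0$, but the state has moved along a bracket of input fields. This violates (2). The argument does not extend to general controllers, because hysteresis can charge for a loop at every speed and every size (Theorem 2.6(ii)). We need paths for which no passive map can charge much.

### 2.2 The supply needed to enclose area

Let $\mathcal D$ be a set of planar paths of duration at most $T$, closed under restriction to initial intervals. Assume that it contains all such paths with values in the cross $\{se_i:|s|\le R,\ i=1,2\}$, where $0<R\le\infty$.

A *causal passive map* assigns to each $\gamma\in\mathcal D$ an integrable function $\mathcal V\gamma$ on the same interval. It commutes with restriction, and it satisfies
$$W(\gamma,\gamma'):=\int(\mathcal V\gamma-\mathcal V\gamma')^\top(\gamma-\gamma')\ge0\tag{3}$$
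for paths on a common interval. Subtracting $\mathcal V0$, we assume $\mathcal V0=0$. We write $W(\gamma)=W(\gamma,0)$.

Fix $t_0\in(0,T)$. Let $\rho_y(t)=y\min(t/t_0,1)$, and let $C(y)$ be the supply $W$ of this ramp on $[0,t_0]$. For $0<\lambda<1$, inequality (3) for $\rho_y$ and $\rho_{\lambda y}$ on $[0,t_0]$ reads $(1-\lambda)(C(y)-C(\lambda y)/\lambda)\ge0$. Hence
$$C(\lambda y)\le\lambda C(y).\tag{4}$$

The first lemma says that a fast random walk costs no more, on average, than one ramp.

**Lemma 2.3.** Given $K\in\mathbb N$ and $s,\varepsilon>0$, there are times $t_0<t_1<\dots<t_K<\min(T,t_0+\varepsilon)$ with the following property. Let $S_k$ be a simple symmetric random walk with respect to a filtration $\mathcal F_k$. Let $\tau\le K$ be a stopping time with $2s|S_k|\le R$ for $k\le\tau$. For $i\in\{1,2\}$, let $\gamma$ be the path on $[0,t_\tau]$ that vanishes on $[0,t_0]$ and interpolates $\gamma(t_k)=sS_ke_i$ linearly. Then
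$$\mathbb E\,W(\gamma)\le\mathbb E\,C(2sS_\tau e_i)+\varepsilon .$$

*Proof.* Put $\eta=\varepsilon/(5sK^2)$. Suppose $t_0,\dots,t_{k-1}$ have been chosen. Consider the following paths in the cross:

- the walks with $k-1$ steps along either axis, held constant after $t_{k-1}$;
- the ramps to the points $2sje_i$ with $|j|\le K$.

There are finitely many of them. We can therefore choose $t_k$ so close to $t_{k-1}$ that each of their responses has $L^1$ norm at most $\eta$ on $[t_{k-1},t_k]$.

From now on only the $i$th components matter. With $v=\mathcal V\gamma$ and $k\le\tau$, set
$$b_k=sS_k,\qquad q_k=\int_{t_{k-1}}^{t_k}v,\qquad F_k=\int_{t_{k-1}}^{t_k}v\,(b_k-\gamma).$$
Then $W(\gamma)=\sum_{k\le\tau}(q_kb_k-F_k)$.

We first show that $F_k\ge-s\eta$. Let $\bar v$ be the response to the walk held constant after $t_{k-1}$. Shift the $k$th interval to $[0,d]$, and let $\phi=(S_k-S_{k-1})(v-\bar v)$. By causality and (3), $J(t):=\int_0^t\theta\phi(\theta)\,d\theta\ge0$ for $t\le d$. Fubini's theorem gives
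$$\int(v-\bar v)(b_k-\gamma)=\frac sd\int_0^d(d-\theta)\phi(\theta)\,d\theta=s\int_0^d\frac{J(t)}{t^2}\,dt\ge0 .$$
The term with $\bar v$ is at most $s\eta$ in absolute value, which proves the claim.

Next compare $\gamma$ with the ramp to $y=2b_\tau$. This ramp depends on the future of the walk, which is allowed because (3) holds for every pair of paths. Since $|\gamma-y|\le3sK$,
$$0\le W(\gamma,\rho_y)\le C(y)+W(\gamma)-2b_\tau\sum_{k\le\tau}q_k+3sK^2\eta .\tag{5}$$
By causality, $q_k1_{\{k\le\tau\}}$ is $\mathcal F_k$-measurable. Optional stopping then gives
$$\mathbb E\Big[b_\tau\sum_{k\le\tau}q_k\Big]=\mathbb E\sum_{k\le\tau}b_kq_k\ge\mathbb E\,W(\gamma)-Ks\eta .$$
Taking expectations in (5) yields $\mathbb E\,W(\gamma)\le\mathbb E\,C(y)+5sK^2\eta$. ∎

The next lemma combines two cheap paths, however they are correlated.

**Lemma 2.4.** If the paths $\pm\alpha\pm\beta$, $\pm3\alpha$ and $\pm3\beta$ all belong to $\mathcal D$, then
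$$\sum_{\sigma,\sigma'=\pm1}W(\sigma\alpha+\sigma'\beta)\le\frac43\sum_{\sigma=\pm1}\big(W(3\sigma\alpha)+W(3\sigma\beta)\big).$$

*Proof.* For $\gamma=\sigma\alpha+\sigma'\beta$, the inequality $W(\gamma,3\sigma\alpha)+W(\gamma,3\sigma'\beta)\ge0$ reads
$$W(\gamma)\le\int\mathcal V(3\sigma\alpha)^\top(2\sigma\alpha-\sigma'\beta)+\int\mathcal V(3\sigma'\beta)^\top(2\sigma'\beta-\sigma\alpha).$$
The mixed terms cancel in the sum over the four choices of signs. ∎

We also need a discrete form of the coupling in [7].

**Lemma 2.5.** For $N\ge2$ there are random vectors $a,b$, each uniform on $\{\pm1\}^N$, such that the path with increments $(a_j,b_j)$ satisfies $\mathbb EA\ge\pi^{-2}N\ln N$.

*Proof.* Let $U_{ij}=1/(\pi(j-i))$ for $i\ne j$, and $U_{ii}=0$. Hilbert's inequality states that $\|U\|\le1$ [8]. So there are jointly Gaussian vectors, each standard, with cross covariance $U$. Let $a$ and $b$ be their vectors of signs. The Gaussian arcsine formula gives $\mathbb E\,a_ib_j=\frac2\pi\arcsin U_{ij}$. Hence
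$$\mathbb EA=\frac12\sum_{i<j}\mathbb E(a_ib_j-b_ia_j)\ge\frac2{\pi^2}\sum_{i<j}\frac1{j-i}=\frac{2N}{\pi^2}\sum_{k=2}^N\frac1k\ge\frac{N\ln N}{\pi^2}.\qquad∎$$

**Theorem 2.6.** Let $N\ge2$. Consider causal passive maps defined on all planar paths of duration at most $T$, normalized by $C(y)\le|y|^2$.

(i) Every such map admits a path with $N$ segments and $W(\gamma)<\dfrac{480}{\ln N}|A(\gamma)|$.

(ii) There is such a map with $W(\gamma)\ge\dfrac{1}{52\ln N}|A(\gamma)|$ for every path with at most $N$ segments.

*Proof.* (i) Let $\alpha,\beta$ be the walks with increments $a_je_1$ and $b_je_2$ from Lemma 2.5. Run them at the times given by Lemma 2.3 for $s=3$ and $K=N$. By Lemmas 2.3 and 2.4, the four paths $\pm\alpha\pm\beta$ have total expected supply at most $\frac{16}3(36N+\varepsilon)$. Their total expected absolute area is at least $4\pi^{-2}N\ln N$. Since $48\pi^2<480$, for small $\varepsilon$ some realization has the stated property.

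(ii) We use the play element with isotropic hardening, familiar from plasticity. For $\lambda>0$ and a scalar path $\gamma$, let
$$\dot w=v,\qquad\dot r=\lambda|v|,\qquad w(0)=r(0)=0 .$$
On a piece of slope $c$, set $v=0$ until $\operatorname{sgn}(c)(\gamma-w)=\lambda r$, and $v=c/(1+\lambda^2)$ afterwards. This rule is causal. It maintains $|\gamma-w|\le\lambda r$ and $v(\gamma-w)=\lambda r|v|$. Consequently
$$\Delta v\,\Delta\gamma\ge\Delta w\,\Delta\dot w+\Delta r\,\Delta\dot r,$$
so the element is passive. Its supply is $\frac12(w^2+r^2)$, which for a ramp to $y$ equals $y^2/(2+2\lambda^2)$.

Let $K=\lceil\log_2N\rceil$. For $k=0,\dots,K$, apply the element with $\lambda=2^{-k}$ to each coordinate of $\gamma$. This gives a planar path $w_k$. Let $r_k$ be the Euclidean norm of the two final values of $r$. The map $\mathcal V\gamma=\frac2{K+1}\sum_k\dot w_k$ is normalized. With $\ell$ denoting length,
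$$W(\gamma)\ge\frac1{K+1}\sum_kr_k^2,\qquad\sup|\gamma-w_k|\le2^{-k}r_k,\qquad\ell(w_k)\le\sqrt2\,2^kr_k .$$
In particular $\sup|\gamma|\le(1+\sqrt2)r_0$, so $\ell(\gamma)\le5Nr_0$.

Integration by parts gives $|A(p)-A(q)|\le\sup|p-q|\,(\ell(p)+\ell(q))$ for any two paths. Therefore
$$|A(w_0)|\le2r_0^2,\qquad|A(w_{k+1})-A(w_k)|\le6(r_k^2+r_{k+1}^2),\qquad|A(\gamma)-A(w_K)|\le3r_0^2+4r_K^2 .$$
Adding these, $|A(\gamma)|\le12(K+1)W(\gamma)\le52\ln N\;W(\gamma)$. ∎

The telescoping in (ii) resembles the truncated variation estimates of [9].

### 2.3 General nonlinear plants

**Theorem 2.7.** Suppose that $h_xg$ is invertible at $x_0$, that a controller is regular at $x_0$, and that the closed loop is incrementally passive from $x_0$. Then
$$g^\perp[g_i,g_j]=0\quad\text{for all }i,j\tag{6}$$
at $x_0$. If the last two hypotheses hold at every initial state, then (6) holds everywhere, with no assumption on $h_xg$.

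*Proof.* Take $x_0=0$ and $h(0)=0$, and shrink $\mathcal N$ so that $h_xg$ is invertible on it. Put $X=g(h_xg)^{-1}$ and $X_0=f-Xh_xf$. Whatever the controller, a trajectory with output $\gamma$ solves
$$\dot x=X_0(x)+\sum_iX_i(x)\dot\gamma_i .\tag{7}$$
If (6) fails, we may assume $[X_1,X_2](0)\ne0$. We move only the first two outputs and hold the others at zero.

*Step 1: the passive map.* Let $\mathcal D$ consist of the planar paths of duration at most $T$ for which (7) stays in the interior of $\mathcal N$. Let $\Phi_i$ be the flow of $X_i$. While $\gamma$ lies on the $i$th axis, the substitution $x=\Phi_i^{\gamma_i}(w)$ removes $\dot\gamma$ from (7). The variable $w$ is continuous when the axis changes at the origin. Thus, for small $R$ and $T$, the set $\mathcal D$ contains all paths in the cross. By (2), the first two components of $\mathcal V$ form a causal passive map on $\mathcal D$.

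Choose a linear function $\varphi$ and a radius $r>0$ such that the ball $B=\{|x|\le2r\}$ lies in the interior of $\mathcal N$, and
$$[X_1,X_2]\varphi\ge1,\qquad|h|\le R/6\qquad\text{on }B.$$
Choose $t_0\le T/2$ so that the trajectory $x^0$ with $\gamma=0$ satisfies $|x^0|\le r/2$ on $[0,2t_0]$. Below, $c$ denotes constants that do not depend on the integers $N$ and $L$. By (4), $C(y)\le c|y|$ on the cross.

*Step 2: the test paths.* Take $N$ large, and then $L$ large depending on $N$. Put
$$\delta=(\ln N)^{-1/4},\qquad s=\delta/\sqrt{NL}.$$
Concatenate $L$ independent copies of the pair in Lemma 2.5, and call each copy a block. Let $\alpha,\beta$ be the walks with increments $sa_ke_1$ and $sb_ke_2$. Run them at the times given by Lemma 2.3 for step $3s$, $K=NL$ and $\varepsilon=s^3\le t_0$.

Follow the four solutions of (7) driven by $\pm\alpha\pm\beta$. Say that an *exit* occurs if one of them has $|x|\ge r$ at the end of a block. Let $J$ be the first such block, with $J=L$ if there is none, and stop all paths there. A solution moves by at most $cNs<r$ during one block. So all four solutions remain in $B$, and $|\alpha|,|\beta|\le R/6$.

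*Step 3: an exit is unlikely.* Let $\mathcal F_k$ be generated by $a_1,\dots,a_k$ and by the blocks completed up to step $k$. The partial sums $S_k$ of the $a_k$ form a simple random walk for this filtration. The index $\tau=NJ$ is a stopping time, and $\mathbb E|sS_\tau|\le\delta$. The same holds with $a$ and $b$ exchanged. Lemmas 2.3 and 2.4 therefore bound the expected total supply of the four paths by $c\delta$.

On an exit, one of the four solutions is at distance at least $r/2$ from $x^0$. By (2), the total supply is then at least $\kappa(r/2)$. Hence
$$\mathbb P(\text{exit})\le c\delta/\kappa(r/2).\tag{8}$$

*Step 4: an exit is likely.* Consider the solution driven by $\alpha+\beta$ during a block $j\le J$. Let $D_1,D_2$ be the output increments over the block. Let $A_j$ be the area of the block, translated to start at zero. The block has length $O(Ns)$ and duration at most $s^3$. Iterating the integral form of (7) twice shows that $\varphi$ changes by
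$$\sum_iD_iX_i\varphi+\frac12\sum_{i,l}D_iD_lX_iX_l\varphi+A_j[X_1,X_2]\varphi+O\big((Ns)^3\big),$$
with coefficients evaluated at the start of the block.

Block $j$ is independent of the earlier blocks, which determine the event $\{J\ge j\}$. Moreover,
$$\mathbb ED_i=0,\qquad\mathbb E|D_iD_l|\le Ns^2,\qquad\mathbb EA_j\ge\pi^{-2}Ns^2\ln N.$$
So the conditional mean of the change is at least
$$Ns^2\big(\pi^{-2}\ln N-c-cN^2s\big)\ge\frac{Ns^2\ln N}{20}=\frac{\sqrt{\ln N}}{20L}.$$
Summing over the blocks and using that $\varphi$ is bounded on $B$, we get
$$\mathbb P(\text{no exit})\le\mathbb EJ/L\le c/\sqrt{\ln N}.\tag{9}$$
For large $N$, the bounds (8) and (9) add up to less than one. This contradiction proves the first statement.

For the second statement, note that $h_xg$ has locally constant rank on an open dense set. Suppose this rank is less than $m$ near $x_0$. Then there is a continuous unit vector $\nu(x)$ with $\nu^\top h_xg=0$, so every trajectory satisfies $\nu^\top\dot y=\nu^\top h_xf$. A path with slope $\lambda\nu(x_0)$, where $\lambda>|h_xf(x_0)|$, cannot be followed, contrary to regularity. Thus (6) holds on a dense set, and everywhere by continuity. ∎

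**Remark 2.8.** The proof uses one initial state and an arbitrarily short time interval. It needs no decay rate, no upper bound on the storage, and no continuity or time invariance of the controller. It holds for every drift $f$. It does use arbitrarily fast outputs, so it does not exclude passivation under a fixed speed limit.

## 3 Illustrative example: A unicycle with contracting drift

Let $n=3$, $m=2$ and
$$f(x)=-x,\qquad h(x)=\begin{bmatrix}x_1\cos x_3+x_2\sin x_3\\x_3\end{bmatrix},\qquad g=h_x^\top .\tag{10}$$
Here $g^\perp=(-\sin x_3,\cos x_3,0)$ is the rolling constraint of a unicycle, and $g^\perp[g_2,g_1]=1$. By Theorem 2.7, no regular controller makes this plant incrementally passive.

Put $z=-x_1\sin x_3+x_2\cos x_3$. Then $\chi=(y,z)$ is a global system of coordinates, and Theorem 2.7 applies in these coordinates too. Since $\det(h_xg)=1$, the input assigns $\dot y$ freely. The remaining equation is
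$$\dot z=-z-y_1\dot y_2 .\tag{11}$$

**Theorem 3.1.** The plant (10) has a causal controller, defined for all initial states and all $v$ of locally bounded variation, with the following properties. The input $u$ is locally bounded. For some $\kappa$ of class $\mathcal K_\infty$, any two closed loop trajectories satisfy
$$\kappa(|\Delta\chi(t)|)\le|\Delta\chi(0)|^2+\int_0^t\Delta v^\top\Delta y,\qquad t\ge0 .\tag{12}$$

Inequality (12) also compares different initial states, so a controller that ignores $v$ cannot satisfy it. Our controller cancels unwanted area with small fast loops, as in the averaging method of [10]. Each loop is placed at the frequency of a passive resonator, whose dissipation pays for it. An input may cancel one loop, but a faster loop then takes over.

We first set up an approximation tool. Call $\theta=(\chi_0,v)$ a *datum*, where $\chi_0=(y_0,z_0)$. Define
$$\dot p=-p+v,\quad p(0)=y_0,\qquad d_t(\theta,\theta')^2=|\Delta\chi_0|^2+\int_0^t|\Delta p|^2 .$$
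The pseudometric $d_t$ is nondecreasing in $t$. It vanishes exactly when the data agree up to time $t$.

Let $\Theta_k$ be the set of data with $|\chi_0|\le k$ and $\sup|v|+\operatorname{Var}_{[0,\infty)}v\le k$. By Helly's theorem it is compact in $\mathbb R^3\times L^1_{\rm loc}$. Put $\Omega_k=\Theta_k\times[0,k]$.

A function $\phi(\theta,t)$ is *Lipschitz* if there is a constant $L$ with $|\Delta\phi(t)|\le Ld_t$ for all data and all times. It is *tame* if:

- it is smooth in $t$ and vanishes outside a fixed compact subset of $(0,\infty)$;
- it and each of its time derivatives are bounded and Lipschitz.

Tameness is preserved by linear combinations, by time differentiation, and by composition with smooth functions that vanish at zero.

**Lemma 3.2.** Every continuous causal $\phi:\Omega_k\to\mathbb R$ with $\phi(\cdot,0)=0$ is a uniform limit on $\Omega_k$ of tame functions.

*Proof.* Fix $\varepsilon>0$. The set of $(\theta,\theta',t)$ where $|\Delta\phi(t)|\ge\varepsilon$ is compact. On it $d_t$ is continuous, and positive by causality. Hence $|\Delta\phi(t)|\le\varepsilon+Ld_t$ on $\Omega_k$ for some $L$. For arbitrary data and $t\le k$, define
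$$\tilde\phi(\theta,t)=\min_{\theta'\in\Theta_k}\{\phi(\theta',t)+Ld_t(\theta,\theta')\}.$$
This function is Lipschitz, continuous in $t$, and within $\varepsilon$ of $\phi$ on $\Omega_k$.

Clip it at $\pm\sup|\phi|$, set it to zero for $t\notin[\eta,k]$, and convolve it in time with a smooth probability density supported in $[0,\eta]$. The result is tame because $d_t$ is nondecreasing. For small $\eta$ it is within $2\varepsilon$ of $\phi$, by uniform continuity and $\phi(\cdot,0)=0$. ∎

*Proof of Theorem 3.1.* Starting from $y^0=p$, we construct outputs
$$y^k=y^{k-1}+2^{-k}\operatorname{Re}\zeta_k+o_k,\qquad o_k=\omega_k^{-1/2}\begin{bmatrix}a_k\cos\omega_kt\\b_k\sin\omega_kt\end{bmatrix}.$$
Here $a_k,b_k$ are tame, and $\zeta_k\in\mathbb C^2$ solves $\dot\zeta_k=(\mathrm i\omega_k-1)\zeta_k+v$ with $\zeta_k(0)=0$. Let $z^k$ solve (11) from $z_0$ with $y=y^k$. Integration by parts gives
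$$|\zeta_k|\le2l/\omega_k,\qquad|\dot\zeta_k|\le3l\qquad\text{for data in }\Theta_l .\tag{13}$$
So on each $\Omega_l$ the output $y^k$ is continuous and has a bounded time derivative. It follows that $z^k$ is continuous and causal there.

We also construct continuous Lipschitz functions $Z^k$ with $Z^k(0)=z_0$, starting from $Z^0=e^{-t}z_0$. They will satisfy
$$o_k=0\text{ on }\Omega_{k-1},\qquad|z^k-Z^k|\le2^{-k}\text{ on }\Omega_k,\qquad|Z^k-Z^{k-1}|\le10\cdot2^{-k}\text{ everywhere}.\tag{14}$$
The middle condition is trivial for $k=0$. Assume that stage $k-1$ is complete, and put $\varepsilon=2^{1-k}$.

*Step 1: the amplitudes.* By Lemma 3.2, choose a tame $\phi$ within $\varepsilon$ of $Z^{k-1}-z^{k-1}$ on $\Omega_k$. Then $|\phi|\le2\varepsilon$ on $\Omega_{k-1}$. Choose smooth functions $\psi,\nu$ that vanish on $[-2\varepsilon,2\varepsilon]$, with $|\psi(r)-r|\le3\varepsilon$ for all $r$, and with $\nu=1$ on the support of $\psi$. Set
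$$c=\psi(\phi),\qquad a_k=-2(\dot c+c),\qquad b_k=\nu(\phi).$$
These functions are tame and vanish on $\Omega_{k-1}$. They satisfy $a_kb_k=-2(\dot c+c)$.

*Step 2: averaging.* Write $y^k=\bar y+o_k$ in the formula
$$z^k(t)=e^{-t}z_0-\int_0^te^{s-t}y^k_1\dot y^k_2\,ds,$$
and let $\omega_k\to\infty$. On $\Omega_k$ we have $\bar y\to y^{k-1}$ and $o_k\to0$ uniformly, while $\dot{\bar y}$ stays bounded by (13). After integration by parts, the mixed terms tend to zero, and the term in $\bar y$ alone tends to the corresponding term for $y^{k-1}$. The remaining product is
$$o_{k,1}\dot o_{k,2}=a_kb_k\cos^2\omega_kt+O(1/\omega_k),$$
which averages to $-(\dot c+c)$. Hence $z^k\to z^{k-1}+c$ uniformly on $\Omega_k$. For large $\omega_k$ we get $|z^k-Z^{k-1}|\le5\varepsilon$ there.

*Step 3: paying for the loop.* For any two data,
$$Q_k:=\int_0^t\Delta v^\top\operatorname{Re}\Delta\zeta_k=\tfrac12|\Delta\zeta_k(t)|^2+\int_0^t|\Delta\zeta_k|^2 .$$
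Put $\xi=e^{-\mathrm i\omega_kt}\Delta\zeta_k$ and $\mu=(a_k,\mathrm ib_k)^\top$. Then $\dot\xi+\xi=e^{-\mathrm i\omega_kt}\Delta v$ and $o_k=\omega_k^{-1/2}\operatorname{Re}(e^{-\mathrm i\omega_kt}\mu)$. Therefore
$$\int_0^t\Delta v^\top\Delta o_k=\omega_k^{-1/2}\operatorname{Re}\Big[\xi(t)^\top\Delta\mu(t)+\int_0^t\xi^\top(\Delta\mu-\Delta\dot\mu)\Big].$$
By tameness, the bracket has modulus at most $C_kd_t\sqrt{Q_k}$, where $C_k$ does not depend on $\omega_k$, on $t$ or on the data. Fix $\omega_k$ so large that the bound of Step 2 holds and
$$\Big|\int_0^t\Delta v^\top\Delta o_k\Big|\le2^{-k-2}(Q_k+d_t^2),\qquad|\Delta o_k(t)|\le2^{-k}d_t .\tag{15}$$
Now approximate $z^k-Z^{k-1}$ within $2^{-k}$ on $\Omega_k$ by a tame function. Clip that function at $\pm5\varepsilon$ and add it to $Z^{k-1}$. This defines $Z^k$ and establishes (14).

*Step 4: the limit.* On $\Omega_l$, every $o_k$ with $k>l$ vanishes. By (13), $y^k$ and $\dot y^k$ converge uniformly there. Let $y$ be the limit and $z$ the corresponding solution of (11). Then $z=\lim z^k=\lim Z^k$.

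Up to any finite time, each datum agrees with an element of some $\Theta_l$. Since all our functions are causal, these limits hold for all data, and $|z-Z^k|\le10\cdot2^{-k}$ everywhere. The controller applies the input $u$ that produces $y$. This input is causal and locally bounded.

Let $\Sigma$ be the right side of (12). The equation for $p$ and the bounds (15) give
$$\Sigma\ge\tfrac12|\Delta p(t)|^2+\tfrac14d_t^2+\tfrac34\sum_k2^{-k}Q_k .$$
It follows that $d_t\le2\sqrt\Sigma$ and $|\Delta y(t)|\le6\sqrt\Sigma$. If $L_k$ is the Lipschitz constant of $Z^k$, then
$$|\Delta\chi(t)|\le6\sqrt\Sigma+\inf_k\big(2L_k\sqrt\Sigma+20\cdot2^{-k}\big).$$
As a function of $\Sigma$, the right side is concave, strictly increasing and unbounded, and it tends to zero with $\Sigma$. Its inverse is the required $\kappa$. ∎

**Remark 3.3.** By Theorem 2.7, this controller is not regular at any state. Nor can it be made regular by enlarging its class of inputs while keeping (12). It is an existence result with infinitely many modes, and we make no claim that it is practical.

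## 4 Relations to variational passivity

The assumptions of [1] are the following, for a constant symmetric matrix $M>0$.

- **A1)** $Mf_x+f_x^\top M<0$.
- **A2)** $g^\perp g_{i,x}=0$ for all $i$.
- **A3)** $Mg=h_x^\top$ for some smooth $h$.

If $g^\top M\xi=0$, then $\xi^\top M$ annihilates $g$. So A2 implies the following condition.

- **A2′)** $\xi^\top Mg_{i,x}\,\xi=0$ for all $i$, whenever $g^\top M\xi=0$.

The next proposition is a passivity version of the control contraction metric condition of [6].

**Proposition 4.1.** Assume A1 and A3, and let $V=\frac12\delta x^\top M\delta x$ and $\delta y=h_x\delta x$. There is a variational feedback $\delta u=K(x,u)\delta x+\delta v$ with $\dot V\le\delta y^\top\delta v$ if and only if A2′ holds.

*Proof.* The matrix $S=\sum_iu_iMg_{i,x}$ is symmetric by A3, and
$$\dot V=\delta x^\top Mf_x\delta x+\delta x^\top S\,\delta x+\delta y^\top\delta u .$$
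When $\delta y=0$, this must be nonpositive for every $u$, which forces A2′.

Conversely, let $X=g(g^\top Mg)^{-1}$. Condition A2′ with $\xi=\delta x-X\delta y$ gives $\delta x^\top S\delta x=\delta y^\top X^\top S(2\delta x-X\delta y)$. We may therefore take
$$\delta u=-X^\top S(2\delta x-X\delta y)-\delta y+\delta v.\qquad∎$$

The plant (10) satisfies A1 and A3 with $M=I$. It satisfies A2′ because the level sets of $h$ are straight lines. It violates A2, since A2 implies (6). Thus variational passivation extends strictly beyond A2. The next theorem shows that regular controllers can realize none of this extension.

**Theorem 4.2.** Assume A1, A2′ and A3. The following are equivalent.

(i) A2 holds.

(ii) For some smooth output $y=\tilde h(x)\in\mathbb R^m$, some controller is regular and makes the closed loop incrementally passive at every initial state.

*Proof.* Suppose A2 holds. Along any curve we have $\dot g=-g\alpha$ for a matrix $\alpha$, as shown in [1], so the range of $g$ is constant. Write $g=BG(x)$ with $B$ constant and $G$ invertible. Take $u=G(x)^{-1}v$ and $\tilde h(x)=B^\top Mx$. This controller is regular, and A1 gives $\frac d{dt}\frac12\Delta x^\top M\Delta x\le\Delta v^\top\Delta y$.

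Conversely, (ii) implies (6) by Theorem 2.7. We finish with a classical argument on totally geodesic foliations (compare [11]). After a linear change of coordinates, $M=I$ and $g_i=\nabla h_i$. Condition A2′ then says that the level sets of $h$ have zero second fundamental form. Since they are closed, their components are entire affine subspaces.

Fix $x_0$. Let $H$ be the range of $g(x_0)$, and let $\xi\in H^\perp$. Let $Z(x)$ be the orthogonal projection of $\xi$ onto $\ker h_x(x)$. For all real $t$,
$$h(x+tZ(x))=h(x),\qquad\ker h_x(x_0+t\xi)=H^\perp .$$
Let $P:H\to H$ be $Z_x(x_0)$ followed by orthogonal projection onto $H$. Differentiating the first identity along a nonzero $w\in H$ gives
$$h_x(x_0+t\xi)(w+tPw)=h_x(x_0)w\ne0 .$$
Hence $P$ has no nonzero real eigenvalue.

Differentiating $Z^\top g_i=0$ gives $g_i^\top Pg_j=-\xi^\top g_{i,x}g_j$ at $x_0$. By (6), this is symmetric in $i$ and $j$. So $P$ is symmetric, and therefore $P=0$. This shows that $\xi^\top g_{i,x}$ vanishes on $H$. It also vanishes on $H^\perp$, by polarizing A2′, because $g_{i,x}$ is a Hessian. Since $x_0$ and $\xi$ were arbitrary, A2 holds. ∎

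**Remark 4.3.** The necessity of A2 holds for every output $\tilde h$, including the function $h$ of A3. The sufficiency uses the linear output $B^\top Mx$, which may differ from $h$.

## 5 Conclusion

Among contracting systems that satisfy A3 and admit variational passivation in the metric $M$, assumption A2 of [1] is the exact limit of incremental passivation by regular controllers. Memory, hysteresis and infinite dimension do not move this limit, because causal passive maps admit paths that enclose area at negligible supply. For the unicycle example, the limit can be crossed by giving up exact tracking of output paths. Two questions remain open: whether an irregular controller can achieve a quadratic storage bound, and whether the construction of Section 3 extends to general non-involutive plants.

## References

[1] K. C. Kosaraju, V. Chinde, R. Pasumarthy, A. Kelkar and N. M. Singh, "Differential passivity like properties for a class of nonlinear systems," arXiv:1805.00710, 2018.

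[2] A. Pavlov and L. Marconi, "Incremental passivity and output regulation," *Systems & Control Letters*, vol. 57, 2008.

[3] A. J. van der Schaft, "On differential passivity," *9th IFAC Symposium on Nonlinear Control Systems*, 2013.

[4] F. Forni, R. Sepulchre and A. J. van der Schaft, "On differential passivity of physical systems," arXiv:1309.2558, 2013.

[5] Y. Kawano, K. C. Kosaraju and J. M. A. Scherpen, "Krasovskii and shifted passivity based control," *IEEE Transactions on Automatic Control*, vol. 66, 2021; arXiv:1907.07420.

[6] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: convex and intrinsic criteria for nonlinear feedback design," *IEEE Transactions on Automatic Control*, vol. 62, 2017; arXiv:1503.03144.

[7] T. Lyons, "On the non-existence of path integrals," *Proceedings of the Royal Society of London A*, vol. 432, 1991.

[8] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *Journal of the London Mathematical Society (2)*, vol. 8, 1974.

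[9] R. M. Łochowski, "A new inequality for the Riemann-Stieltjes integrals driven by irregular signals in Banach spaces," *Journal of Inequalities and Applications*, 2018.

[10] H. J. Sussmann and W. Liu, "Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories," *30th IEEE Conference on Decision and Control*, 1991.

[11] D. Ferus, "Totally geodesic foliations," *Mathematische Annalen*, vol. 188, 1970.
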